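\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thrm}{Theorem}
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{corr}[thrm]{Corollary}
\newtheorem{assum}[thrm]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[thrm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\DeclareMathOperator{\tr}{tr}

\title{Local Rademacher Complexity and Minimax Guarantees\\ for Learning with Arbitrarily Correlated Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Local Rademacher Complexity (LRC) of norm regularized Multiple Kernel Learning (MKL) with no assumption on the correlation between the $M$ base kernels. It equals the LRC of the hardest single kernel that the learner is allowed to form, up to a factor that is always $O(\sqrt{\log M})$ and is a constant for each fixed non-sparse norm. In particular, the fast rates that Kloft and Blanchard proved for uncorrelated kernels hold for all kernels. For convex combinations of kernels, we prove that the same principle governs the minimax risk of regression, for every design and every spectrum, and we give a polynomial-time estimator that attains the bound. The order of the factor is optimal in both results. The proofs build on the head--tail decomposition used by Yousefi et al.\ for multi-task learning, where different tasks are automatically orthogonal. We show that orthogonality becomes unnecessary when the head is selected by maximizing a determinant.
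\end{abstract}

\noindent{\bf Keywords:} Multiple Kernel Learning, Local Rademacher Complexity, Minimax Risk.

\section{Introduction}

A practitioner who applies a kernel method seldom has only one candidate kernel. Proteins can be compared through their sequences, their expression profiles or their interaction partners. Images can be compared through color, shape or texture, each at several scales. Multiple Kernel Learning (MKL) \cite{lanckriet,kbsz} lets the data weight $M$ such base kernels while the predictor is being fitted. Since all candidates describe the same objects, they tend to be strongly correlated. Two Gaussian kernels with nearby bandwidths, for instance, produce almost the same functions.

Correlation causes no difficulty for the global Rademacher analysis. For convex combinations of kernels, it gives an excess risk of order $\sqrt{\log(M)/n}$ from $n$ observations \cite{cmr}, which is $\sqrt{\log M}$ times the bound for one kernel. For one kernel, however, much more is known. The Local Rademacher Complexity (LRC) is determined up to constants by the eigenvalues of the kernel \cite{mendelson}, and it yields rates that range from $n^{-1/2}$ to $n^{-1}$ \cite{bbm}.

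Kloft and Blanchard \cite{kb} extended this local theory to MKL under the assumption that the base kernels are \emph{uncorrelated}. Other sharp analyses assume independence, or contain an incoherence constant that degenerates when the kernels overlap. To our knowledge, it has remained open whether the bound of \cite{kb} survives without such an assumption and, more generally, what determines the LRC and the minimax risk for an arbitrary collection of kernels.

Our approach comes from the analysis of Multi-Task Learning (MTL) by Yousefi et al.\ \cite{yousefi}. For any norm regularizer, they split a hypothesis into a low-dimensional \emph{head}, controlled by the variance constraint alone, and a \emph{tail}, controlled by the dual norm alone. Their head consists of the leading eigenfunctions of each task. This works because the variance is a sum over tasks. In MKL the components of a hypothesis can cancel each other, so a small total variance says little about any one of them. We keep the division of work between the two constraints and construct a different head.

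\subsection{Our Contributions}

Let $q\in[1,2]$ be the exponent of the group norm that defines the MKL class, let $q^*$ be its conjugate, and put
\[
\kappa:=\min\{q^*,\,2\log(eM)\}.
\]
The following results hold for arbitrary bounded kernels.
\begin{enumerate}
\item The LRC of the MKL class is within a factor $O(\sqrt\kappa)$ of the largest LRC of a single admissible combination of the kernels. This holds for the empirical LRC at every radius, and for the expected LRC above the parametric scale (Theorems~\ref{thm:lrc} and~\ref{thm:elrc}). The bound of \cite{kb} follows without its assumption (Corollary~\ref{cor:kb}), and so do fast rates for empirical risk minimization (Theorem~\ref{thm:erm}).
\item For convex combinations ($q=1$) and any fixed design, the minimax risk of regression is within a factor $O(\sqrt{\log(eM)})$ of the minimax risk for the hardest single combination. A polynomial-time estimator attains this bound (Theorem~\ref{thm:fixed}). No decay of eigenvalues is assumed. The result extends to an unknown random design, with an additive term of nearly parametric order (Theorem~\ref{thm:random}).
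\end{enumerate}

\subsection{Organization}

Section~\ref{sec:dec} constructs the head--tail decomposition. Section~\ref{sec:lrc} derives upper and lower bounds on the LRC from it, and Section~\ref{sec:erm} converts these into excess risk bounds. Section~\ref{sec:minimax} refines the decomposition and determines the minimax risk. Section~\ref{sec:disc} shows that the factors are sharp, compares the bounds with earlier ones and states what is left open. The remaining proofs are in the appendices.

\subsection{Previous Related Works}

The splitting of a spectrum into a head and a tail goes back to the single-kernel bounds of \cite{mendelson,bbm}. It was applied to uncorrelated kernels in \cite{kb,ckm} and to general norms in MTL in \cite{yousefi}. Fast rates for sparse MKL and additive models were obtained in \cite{ky,rwy,ss}, and for general mixed norms in \cite{suzuki}, under independence, restricted isometry or incoherence conditions. One can avoid all such conditions by embedding the class in the ball of the summed kernel, but this can cost a power of $M$.

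More is known when every kernel has rank one and $q=1$, which is linear regression over an $\ell_1$ ball. Projecting a convex hull away from a well-chosen subspace is used in \cite{bkp,dhl}. Bellec \cite{bellec} bounds the localized Gaussian width of such a hull, with a matching lower bound under a restricted isometry condition. The closest precedent for Section~\ref{sec:minimax} is the work of Zhang \cite{zhang}. His projected nearest neighbor estimator is minimax over the $\ell_1$ ball up to a logarithmic factor for every design, and it has a polynomial-time version. We borrow the form of that estimator. Kernels of higher rank require a third spectral band, which is discarded, and a different way of finding the subspace. For general convex classes the minimax risk is characterized by local entropy \cite{neykov}, but this gives neither a spectral formula nor an efficient estimator.

Balancing a family of quadratic forms by maximizing a determinant is a classical device of Kiefer and Wolfowitz \cite{kw} and Lewis \cite{lewis}. Nikolov, Talwar and Zhang \cite{ntz} combine a related ellipsoid with least squares in differential privacy. Comparing a problem with its hardest subproblem is in the spirit of \cite{dlm}.

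\subsection{Basic Assumptions \& Notation}

Let $k_1,\ldots,k_M$ be bounded kernels on $\mathcal X$, with feature maps $\phi_m$ into separable Hilbert spaces $\Hc_m$. For $\bs W=(\bs w_1,\ldots,\bs w_M)$, write $\|\bs W\|_{2,q}$ for the $\ell_q$ norm of $(\|\bs w_m\|)_{m}$. The MKL class is
\[
\F_q:=\Big\{f_{\bs W}=\sum_{m=1}^M\langle \bs w_m,\phi_m(\cdot)\rangle:\ \|\bs W\|_{2,q}\le1\Big\}.
\]
A radius $R$ is obtained by replacing $k_m$ with $R^2k_m$. Let $s\in[1,\infty]$ satisfy $1/s+2/q^*=1$, and let $\Theta:=\{\bt\in\mathbb R_+^M:\|\bt\|_s\le1\}$. The kernel $\sum_m\theta_mk_m$ has the feature map $\phi_\bt:=(\sqrt{\theta_m}\phi_m)_m$ and the unit ball $\Bc_\bt:=\{\langle\bs v,\phi_\bt(\cdot)\rangle:\|\bs v\|\le1\}$. It is well known that
\[
\F_q=\bigcup_{\bt\in\Theta}\Bc_\bt .
\]
One inclusion is H\"older's inequality, and the other follows by taking $\theta_m=\|\bs w_m\|^{2-q}$. Thus $\F_q$ is the class of $\ell_s$-norm MKL. We fix $b>0$ with $\|(\sup_xk_m(x,x))_m\|_{q^*/2}\le b^2$. Then $\|\phi_\bt(x)\|\le b$ for $\bt\in\Theta$, and $|f|\le b$ for $f\in\F_q$.

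The inputs $X_1,\ldots,X_n$ are i.i.d.\ with law $P$ and empirical measure $P_n$, and $\sigma_1,\ldots,\sigma_n$ are independent random signs. The expected and empirical LRCs are
\[
\Rad(\F,r):=\E\sup_{f\in\F,\,Pf^2\le r}\frac1n\sum_{i=1}^n\sigma_if(X_i),\qquad
\hat\Rad(\F,r):=\E_\sigma\sup_{f\in\F,\,P_nf^2\le r}\frac1n\sum_{i=1}^n\sigma_if(X_i).
\]
Define $S_m:\Hc_m\to L_2(P)$ by $S_m\bs w=\langle\bs w,\phi_m(\cdot)\rangle$, and define $S_\bt$ from $\phi_\bt$ in the same way. The integral operators $K_m:=S_mS_m^*$ and $K_\bt:=S_\bt S_\bt^*=\sum_m\theta_mK_m$ are of trace class. We exclude the trivial case in which all of them vanish. The covariance operator $J_\bt:=S_\bt^*S_\bt=\E\,\phi_\bt(X)\otimes\phi_\bt(X)$ has the same non-zero eigenvalues as $K_\bt$. Eigenvalues $\lambda_j(\cdot)$ are listed in non-increasing order and padded with zeros. Our bounds involve
\begin{equation}\label{eq:defs}
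\N_\bt(\gamma):=\tr\big(K_\bt(K_\bt+\gamma I)^{-1}\big),\qquad
\N(\gamma):=\max_{\bt\in\Theta}\N_\bt(\gamma),\qquad
\Lambda_j:=\max_{\bt\in\Theta}\lambda_j(K_\bt).
\end{equation}
Here $\N_\bt$ is the usual effective dimension of one kernel. Note that $r\N_\bt(r)$ lies between $\frac12\sum_j\min(r,\lambda_j(K_\bt))$ and $\sum_j\min(r,\lambda_j(K_\bt))$. A hat on a spectral quantity means that $P$ is replaced with $P_n$. The letters $c,C$ denote positive absolute constants, and suprema are assumed measurable.

\section{A Head--Tail Decomposition for Correlated Kernels}\label{sec:dec}

The next theorem writes each hypothesis as a sum of two terms. The first depends on $\bs W$ only through the function $f_{\bs W}\in L_2(P)$, so the variance constraint controls it whatever cancellations occur. The second is again an MKL hypothesis, built from features of small variance.

\begin{thrm}[\textsc{Head--Tail Decomposition}]\label{thm:dec}
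For every probability measure $P$ and every $\gamma>0$, there are maps $\chi:\mathcal X\to L_2(P)$ and $\psi_m:\mathcal X\to\Hc_m$ such that, for all $\bs W$ and $x$,
\begin{equation}\label{eq:dec}
f_{\bs W}(x)=\langle f_{\bs W},\chi(x)\rangle_{L_2(P)}+\sum_{m=1}^M\langle\bs w_m,\psi_m(x)\rangle,
\end{equation}
and
\begin{gather*}
\E\|\chi(X)\|^2\le\N(\gamma),\qquad
\big\|\big(\E\|\psi_m(X)\|^2\big)_m\big\|_{q^*/2}\le\gamma\N(\gamma),\\
\big\|\big(\sup_x\|\psi_m(x)\|\big)_m\big\|_{q^*}\le b\big(1+\sqrt{\N(\gamma)}\big).
\end{gather*}
\end{thrm}

\begin{proof}
\textbf{Step 1. Choosing a kernel.} The function $\bt\mapsto\log\det(I+K_\bt/\gamma)$ is differentiable on the compact convex set $\Theta$. Let $\bt^\circ$ maximize it, and put $S:=S_{\bt^\circ}$, $K:=SS^*$ and $G:=K+\gamma I$. The gradient at $\bt^\circ$ has the entries
\[
a_m:=\tr(G^{-1}K_m)=\|G^{-1/2}S_m\|_{\rm HS}^2 .
\]
By optimality, $\langle\bs a,\bt\rangle\le\langle\bs a,\bt^\circ\rangle=\N_{\bt^\circ}(\gamma)$ for all $\bt\in\Theta$. Since $q^*/2$ is conjugate to $s$, this gives
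\begin{equation}\label{eq:balance}
\|\bs a\|_{q^*/2}\le\N(\gamma).
\end{equation}

\textbf{Step 2. Defining the head and the tail.} Let $\chi(x):=G^{-1}S\phi_{\bt^\circ}(x)$ and $\psi_m(x):=\phi_m(x)-S_m^*\chi(x)$. Identity \eqref{eq:dec} holds because $f_{\bs W}=\sum_mS_m\bs w_m$ in $L_2(P)$. The covariance operator of $\phi_{\bt^\circ}$ is $S^*S$, so
\[
\E\|\chi(X)\|^2=\tr(G^{-1}SS^*SS^*G^{-1})=\tr(K^2G^{-2})\le\N(\gamma).
\]
The operator $\bs w\mapsto\langle\bs w,\psi_m(\cdot)\rangle$ from $\Hc_m$ to $L_2(P)$ equals $S_m-KG^{-1}S_m=\gamma G^{-1}S_m$. As $G\succeq\gamma I$,
\[
\E\|\psi_m(X)\|^2=\gamma^2\|G^{-1}S_m\|_{\rm HS}^2\le\gamma a_m .
\]
Finally, $\|G^{-1/2}S\|\le1$ gives
\[
\|S_m^*\chi(x)\|\le\|S_m^*G^{-1/2}\|\,\|G^{-1/2}S\|\,\|\phi_{\bt^\circ}(x)\|\le b\sqrt{a_m}.
\]
The two bounds on $(\psi_m)_m$ now follow from \eqref{eq:balance} and the triangle inequality.
\end{proof}

\begin{Remark}
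The head of $f$ is its ridge approximation $K(K+\gamma I)^{-1}f$ for the kernel $\bt^\circ$. If the $K_m$ have mutually orthogonal ranges, as different tasks do, this map acts on each block separately. It is then a smoothed form of the truncation in \cite{yousefi}, at the levels $h_m=\#\{j:\theta^\circ_m\lambda_j(K_m)>\gamma\}$. In general, one direction of the head can serve many kernels, and it is counted only once.
\end{Remark}

\section{Local Rademacher Complexity Bounds for Norm Regularized MKL Models}\label{sec:lrc}

\subsection{Preliminaries}

For the tail we use a standard estimate of the dual group norm. Versions of it appear in \cite{cmr,kb,yousefi}. The proof is in Appendix~\ref{app:lrc}.

\begin{lemm}\label{lem:dual}
Let $\psi_m:\mathcal X\to\Hc_m$ be bounded maps, and put $v_m:=P\|\psi_m\|^2$, $\hat v_m:=P_n\|\psi_m\|^2$ and $\beta_m:=\sup_x\|\psi_m(x)\|$. Then $\bs V:=\big(\frac1n\sum_i\sigma_i\psi_m(X_i)\big)_m$ satisfies
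\[
\E_\sigma\|\bs V\|_{2,q^*}\le\sqrt{\frac{e\kappa\|\hat{\bs v}\|_{q^*/2}}n},\qquad
\E\|\bs V\|_{2,q^*}\le3\sqrt{\frac{\kappa\|\bs v\|_{q^*/2}}n}+\frac{2\kappa\|\bs\beta\|_{q^*}}n .
\]
The first inequality holds for every fixed sample.
\end{lemm}

\subsection{General Bounds on the LRC}

\begin{thrm}[Distribution-dependent LRC bounds]\label{thm:lrc}
For all $r,\gamma>0$,
\begin{equation}\label{eq:lrc}
\Rad(\F_q,r)\le\sqrt{\frac{r\N(\gamma)}n}+3\sqrt{\frac{\kappa\gamma\N(\gamma)}n}+\frac{2\kappa b\big(1+\sqrt{\N(\gamma)}\big)}n .
\end{equation}
If $\min\{r,r\N(r)\}\ge\kappa b^2/n$, then
\begin{equation}\label{eq:two}
\frac12\sqrt{\frac{r\N(r)}n}\le\Rad(\F_q,r)\le8\sqrt\kappa\,\sqrt{\frac{r\N(r)}n}.
\end{equation}
The lower bound already holds for $\Rad(\Bc_\bt,r)$ with a suitable $\bt\in\Theta$.
\end{thrm}

\begin{proof}
\textbf{Step 1. Upper bounds.} Insert \eqref{eq:dec} into the definition of the LRC. The Cauchy--Schwarz inequality for the head and H\"older's inequality for the tail give
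\begin{equation}\label{eq:split}
\Rad(\F_q,r)\le\sqrt r\;\E\Big\|\frac1n\sum_{i=1}^n\sigma_i\chi(X_i)\Big\|+\E\|\bs V\|_{2,q^*}.
\end{equation}
The first expectation is at most $(\E\|\chi(X)\|^2/n)^{1/2}$. Theorem~\ref{thm:dec} and Lemma~\ref{lem:dual} now yield \eqref{eq:lrc}. Take $\gamma=r$. Under the stated condition, both $\kappa b/n$ and $\kappa b\sqrt{\N(r)}/n$ are at most $\sqrt{\kappa r\N(r)/n}$. This proves the upper bound in \eqref{eq:two}.

\textbf{Step 2. Lower bound.} We use the single-kernel argument, as in \cite{mendelson}. Choose $\bt$ with $\N_\bt(r)=\N(r)$. If $\langle\bs v,(I+J_\bt/r)\bs v\rangle\le1$, then $f=\langle\bs v,\phi_\bt(\cdot)\rangle$ belongs to $\Bc_\bt$ and $Pf^2\le r$. Hence $\Rad(\Bc_\bt,r)\ge\E Z/n$, where
\[
Z:=\Big\|\sum_{i=1}^n\sigma_i\bs z_i\Big\|,\qquad \bs z_i:=(I+J_\bt/r)^{-1/2}\phi_\bt(X_i).
\]
We have $\|\bs z_i\|\le b$ and $v:=\E Z^2=nr\N(r)\ge b^2$. Expanding the fourth power gives
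\begin{equation}\label{eq:fourth}
\E_\sigma Z^4\le\sum_i\|\bs z_i\|^4+3\sum_{i\ne l}\|\bs z_i\|^2\|\bs z_l\|^2 .
\end{equation}
Thus $\E Z^4\le b^2v+3v^2\le4v^2$. By H\"older's inequality, $\E Z\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt v/2$.
\end{proof}

\begin{thrm}[Data-dependent LRC bounds]\label{thm:elrc}
For every sample and every $r>0$,
\[
\frac12\sqrt{\frac{r\hat\N(r)}n}\le\sup_{\bt\in\Theta}\hat\Rad(\Bc_\bt,r)\le\hat\Rad(\F_q,r)\le3\sqrt\kappa\,\sqrt{\frac{r\hat\N(r)}n}.
\]
\end{thrm}

\begin{proof}
Apply Theorem~\ref{thm:dec} to $P_n$ with $\gamma=r$, and repeat \eqref{eq:split} with $\E_\sigma$ in place of $\E$. The first part of Lemma~\ref{lem:dual} gives the upper bound with the factor $1+\sqrt{e\kappa}\le3\sqrt\kappa$. For the lower bound, repeat Step 2 with $P_n$. Now $\E_\sigma Z^2=nr\hat\N(r)$, and \eqref{eq:fourth} gives $\E_\sigma Z^4\le3(\E_\sigma Z^2)^2$.
\end{proof}

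The map $\bt\mapsto\hat\N_\bt(r)$ is concave, so $\hat\N(r)$ can be computed from the Gram matrices by convex optimization.

\subsection{Bounds in Terms of the Individual Spectra}

Since $K_\bt\succeq\theta_mK_m$ for every $m$,
\begin{equation}\label{eq:subadd}
\N_\bt(\gamma)=\sum_{m}\tr\big(\theta_mK_m(K_\bt+\gamma I)^{-1}\big)\le\sum_{m}\sum_{j}\frac{\theta_m\lambda_j(K_m)}{\theta_m\lambda_j(K_m)+\gamma}.
\end{equation}
Equality holds when the ranges of the $K_m$ are orthogonal. Among all collections with given individual spectra, the uncorrelated ones therefore have the largest $\N$.

\begin{corr}[Removing the assumption of uncorrelated kernels]\label{cor:kb}
For arbitrary kernels and all $r\ge\kappa^2b^2/n$,
\[
\Rad(\F_q,r)\le9\sqrt{\frac1n\bigg\|\Big(\sum_{j\ge1}\min\big(rM^{1-2/q^*},\,\kappa\lambda_j(K_m)\big)\Big)_{m=1}^M\bigg\|_{q^*/2}}+\frac{2\kappa b}n .
\]
\end{corr}

\begin{proof}
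With $\gamma=r/\kappa$, inequality \eqref{eq:lrc} gives $\Rad(\F_q,r)\le6\sqrt{r\N(r/\kappa)/n}+2\kappa b/n$. By \eqref{eq:subadd},
\[
r\N_\bt(r/\kappa)\le\sum_{m,j}\min\big(r,\kappa\theta_m\lambda_j(K_m)\big)\le\sum_m(M^{-1/s}+\theta_m)\sum_j\min\big(rM^{1/s},\kappa\lambda_j(K_m)\big).
\]
The vector $(M^{-1/s}+\theta_m)_m$ has $\ell_s$ norm at most $2$. H\"older's inequality and $6\sqrt2\le9$ complete the proof.
\end{proof}

\section{Excess Risk Bounds for Norm Regularized MKL Models}\label{sec:erm}

Let $(X_i,Y_i)$ be i.i.d., let $\ell_f(x,y):=\ell(f(x),y)$, and let $\hat f$ minimize $P_n\ell_f$ over $\F_q$. We impose the usual conditions for fast rates \cite{bbm,yousefi}. The proofs for this section are in Appendix~\ref{app:erm}.

\begin{assum}\label{ass}
The risk $P\ell_f$ has a minimizer $f^*$ in $\F_q$. The loss is $L$-Lipschitz in its first argument on $[-b,b]$. There is $B'\ge1$ such that $P(f-f^*)^2\le B'P(\ell_f-\ell_{f^*})$ for all $f\in\F_q$.
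\end{assum}

\begin{thrm}[Excess risk bound for MKL]\label{thm:erm}
Let Assumption~\ref{ass} hold and put $B:=B'L^2$. For all $\gamma,x>0$, with probability at least $1-e^{-x}$,
\[
P(\ell_{\hat f}-\ell_{f^*})\le C\left[\frac{B\N(\gamma)}n+L\sqrt{\frac{\kappa\gamma\N(\gamma)}n}+\frac{L\kappa b\big(1+\sqrt{\N(\gamma)}\big)+(Lb+B)x}n\right].
\]
\end{thrm}

For the squared loss, let $r_n$ be the positive solution of $r=b^2\N(r)/n$. It is the largest of the corresponding fixed points for the single kernels $\bt\in\Theta$. We compare it with
\begin{equation}\label{eq:rho}
\rho(\epsilon):=\max_{j\ge1}\min\{\Lambda_j,\,j\epsilon^2\}.
\end{equation}

\begin{corr}[Squared loss]\label{cor:sq}
Let $\ell$ be the squared loss and $|Y|\le2b$. With probability at least $1-e^{-x}$,
\[
P(\ell_{\hat f}-\ell_{f^*})\le C\Big[\sqrt\kappa\,r_n+\frac{b^2(\kappa^{3/2}+x)}n\Big].
\]
Suppose in addition that
\begin{equation}\label{eq:regular}
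\sum_{j>h}\Lambda_j\le Dh\Lambda_h\qquad\text{for all }h\ge1 .
\end{equation}
Then $r_n\le(1+D)\big(\rho(b/\sqrt n)+b^2/n\big)$.
\end{corr}

The quantity $\rho$ is a lower bound for every estimator. This follows from the classical hypercube argument for one kernel.

\begin{lemm}[Lower bound]\label{lem:lower}
Let $\E[Y\,|\,X]=f(X)$. Suppose either that $Y-f(X)$ is independent $N(0,\tau^2)$ noise and $\epsilon=\tau/\sqrt n$, or that $Y\in\{-2b,2b\}$ and $\epsilon=b/\sqrt n$. There is $\bt\in\Theta$ such that every estimator $\tilde f$ satisfies
\[
\sup_{f\in\Bc_\bt}\E\,P(\tilde f-f)^2\ge\rho(\epsilon)/16 .
\]
For a fixed design, the same holds with $P_n$ and $\hat\rho$.
\end{lemm}

Under \eqref{eq:regular}, empirical risk minimization is thus minimax optimal for every $q\in[1,2]$, up to a factor $C(1+D)\sqrt\kappa$ and a term of order $1/n$. For example, $\Lambda_j\asymp j^{-\alpha}$ with $\alpha>1$ gives the rate $n^{-\alpha/(1+\alpha)}$.

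\section{Minimax Risk Bounds for Convex Combinations of Kernels}\label{sec:minimax}

Without \eqref{eq:regular}, many small eigenvalues can make $r_n$ much larger than $\rho$. Least squares can indeed be suboptimal, even over an ellipsoid or an $\ell_1$ ball \cite{zhang,pm}. We now take $q=1$, so that $\Theta$ is the simplex together with the points below it, and construct an estimator that needs no condition on the spectra.

\subsection{Finding the Head}

Fix $x_1,\ldots,x_n$ and identify $f$ with the vector $\bs f=(f(x_i))_i/\sqrt n$, so that $\|\bs f\|^2=P_nf^2$. Let $\bs K_m:=(k_m(x_i,x_l)/n)_{i,l}$ and $\bs K_\bt:=\sum_m\theta_m\bs K_m$. Then $\hat\Lambda_j=\max_\bt\lambda_j(\bs K_\bt)$, and $\F_1$ becomes
\[
\Big\{\sum_m\bs K_m^{1/2}\bs w_m:\ \bs w_m\in\mathbb R^n,\ \sum_m\|\bs w_m\|\le1\Big\}.
\]
For an orthogonal projection $\bs\Pi$, write $\bs\Pi^\perp:=\bs I-\bs\Pi$. Let $\log_+u:=\log\max(u,1)$.

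The determinant in Theorem~\ref{thm:dec} is sensitive to all eigenvalues, while $\rho$ only counts the large ones. We therefore use a determinant restricted to the large eigenvalues. Its logarithm is no longer concave, but local improvements suffice.

\begin{thrm}[\textsc{A Hard Kernel or a Small Head}]\label{thm:search}
Let $h\ge1$ be an integer and $r>0$. In at most $2+h\log_+(b^2/r)$ iterations, each using $M+1$ eigendecompositions, one can find either
\begin{enumerate}
\item[(a)] $\bt\in\Theta$ with $\lambda_h(\bs K_\bt)\ge r/2$, or
\item[(b)] an orthogonal projection $\bs\Pi$ of rank less than $h$ such that
\begin{equation}\label{eq:weak}
\lambda_j(\bs\Pi^\perp\bs K_m\bs\Pi^\perp)\le\frac{e^2rh}{j}\qquad\text{for all }m\le M\text{ and }j\le h.
\end{equation}
\end{enumerate}
\end{thrm}

\begin{proof}
Start from any $\bt\in\Theta$ and iterate as follows. If (a) holds, stop. Otherwise, let $\bs\Pi$ project onto the span $H$ of the eigenvectors of $\bs K_\bt$ with eigenvalue greater than $r$, so that $\dim H<h$. If \eqref{eq:weak} holds, stop. Otherwise, take a pair $(m,j)$ that violates it, put $t:=j/h\le1$, and replace $\bt$ with
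\[
\bt':=\frac{\bt+t\bs e_m}{1+t}\in\Theta .
\]
We measure progress by $\Gamma(\bs K):=\sum_i\log_+(\lambda_i(\bs K)/r)$. This function is monotone in the semidefinite order. By Cauchy's interlacing theorem, it is at least $\log\det(\bs A/r)$ for every compression $\bs A$ of $\bs K$ to a subspace.

\textbf{Step 1. The gain from adding a kernel.} Let $U$ be spanned by the $j$ leading eigenvectors of $\bs\Pi^\perp\bs K_m\bs\Pi^\perp$. Their eigenvalues are positive, so $U\perp H$. We have $\bs K_\bt\succeq\bs\Pi\bs K_\bt\bs\Pi$. The compression of $\bs\Pi\bs K_\bt\bs\Pi+t\bs K_m$ to $H\oplus U$ is
\[
\begin{pmatrix}\bs D+t\bs A_{11}&t\bs A_{12}\\ t\bs A_{21}&t\bs A_{22}\end{pmatrix},
\]
where $(\bs A_{il})$ is the compression of $\bs K_m$ and $\bs D$ is the restriction of $\bs K_\bt$ to $H$. By construction, $\log\det(\bs D/r)=\Gamma(\bs K_\bt)$ and $t\bs A_{22}\succeq e^2r\bs I$. The Schur complement $\bs A_{11}-\bs A_{12}\bs A_{22}^{-1}\bs A_{21}$ is positive semidefinite, so the determinant of the block matrix satisfies
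\[
\det(t\bs A_{22})\,\det\big(\bs D+t(\bs A_{11}-\bs A_{12}\bs A_{22}^{-1}\bs A_{21})\big)\ge(e^2r)^j\det\bs D .
\]
Consequently, $\Gamma(\bs K_\bt+t\bs K_m)\ge\Gamma(\bs K_\bt)+2j$.

\textbf{Step 2. The loss from normalizing.} Suppose that $\bt'$ does not satisfy (a). As $1+t\le2$, the matrix $(1+t)\bs K_{\bt'}=\bs K_\bt+t\bs K_m$ has fewer than $h$ eigenvalues above $r$. Hence
\[
\Gamma(\bs K_\bt+t\bs K_m)\le\Gamma(\bs K_{\bt'})+h\log(1+t)\le\Gamma(\bs K_{\bt'})+j .
\]
Each update therefore either produces (a) or raises $\Gamma$ by at least $j\ge1$. Whenever (a) fails, $0\le\Gamma(\bs K_\bt)\le h\log_+(b^2/r)$. This bounds the number of iterations.
\end{proof}

\subsection{The Estimator and Its Risk}

We observe $Y_i=f(x_i)+\xi_i$ with $f\in\F_1$ and independent $N(0,\tau^2)$ errors, where $\tau>0$ is known. After rescaling, $\bs y=\bs f+\epsilon\bs g$ with $\epsilon:=\tau/\sqrt n$ and $\bs g$ standard normal. The estimator $\check{\bs f}$ is defined as follows.

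\begin{enumerate}
\item If $\max_m\lambda_1(\bs K_m)\le\epsilon^2$, return $\check{\bs f}=\bs0$.
\item Otherwise, run the search of Theorem~\ref{thm:search} with $r=h\epsilon^2$ for $h=1,2,4,\ldots$, until it first returns a projection $\bs\Pi$. This happens at the latest when $h>n$.
\item Put $h_0:=\lfloor h/M\rfloor$. Split the singular value decomposition of $\bs\Pi^\perp\bs K_m^{1/2}$ as $\bs B_m^{\rm top}+\bs B_m^{\rm mid}+\bs B_m^{\rm low}$, according to the indices $j\le h_0$, $h_0<j\le h$ and $j>h$.
\item Let $\bs Q$ project onto the sum of the ranges of $\bs\Pi$ and of all the $\bs B_m^{\rm top}$. Return $\check{\bs f}:=\bs Q\bs y+\check{\bs u}$, where $\check{\bs u}$ is the point nearest to $\bs Q^\perp\bs y$ in
\[
\mathcal U:=\Big\{\bs Q^\perp\sum_m\bs B_m^{\rm mid}\bs w_m:\ \sum_m\|\bs w_m\|\le1\Big\}.
\]
\end{enumerate}
The computation consists of $O(Mn\log(e+b/\epsilon))$ eigendecompositions of $n\times n$ matrices and one least squares problem over a group-norm ball.

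Let $\mathcal M(\F):=\inf_{\tilde{\bs f}}\sup_{f\in\F}\E\|\tilde{\bs f}-\bs f\|^2$ denote the minimax risk.

\begin{thrm}[Minimax risk for a fixed design]\label{thm:fixed}
For all kernels, all design points and all $\tau>0$,
\[
\frac{\hat\rho(\epsilon)}{16}\le\sup_{\bt\in\Theta}\mathcal M(\Bc_\bt)\le\mathcal M(\F_1)\le\sup_{f\in\F_1}\E\|\check{\bs f}-\bs f\|^2\le92\sqrt{\log(eM)}\;\hat\rho(\epsilon).
\]
\end{thrm}

For a random design, compute $\check{\bs f}$ on the observed inputs. Let $\bar f$ be an element of $\F_1$ whose vector of values is nearest to $\check{\bs f}$. This takes one more convex program and no knowledge of $P$.

\begin{thrm}[Minimax risk for a random design]\label{thm:random}
Let the errors be independent of the inputs. For all kernels, all $P$ and all $\tau>0$,
\begin{align*}
\frac{\rho(\epsilon)}{16}\le\inf_{\tilde f}\sup_{f\in\F_1}\E\,P(\tilde f-f)^2&\le\sup_{f\in\F_1}\E\,P(\bar f-f)^2\\
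&\le C\sqrt{\log(eM)}\Big(\rho(\epsilon)+\frac{b^2\log(eM)\log^3(en)}n\Big).
\end{align*}
\end{thrm}

Both theorems are proved in Appendix~\ref{app:minimax}.

\section{Discussion}\label{sec:disc}

\subsection{Single vs.\ Multiple Kernel Bounds}

The lower bounds in Theorems~\ref{thm:lrc} and~\ref{thm:fixed} have the right order when only one kernel is non-zero, as the case $M=1$ of those theorems shows. The upper bounds are attained as well.

For the LRC, let $X$ be uniform on $\{-1,1\}^M$, let $\phi_m(x)=x_m$, and take $r=1$. The variance constraint is inactive. By the central limit theorem, $\sqrt n\,\Rad(\F_q,1)$ tends to the expected $\ell_{q^*}$ norm of a standard normal vector in $\mathbb R^M$, which is at least $c\sqrt\kappa M^{1/q^*}$. Since $\N(1)\le M^{2/q^*}$, the factor $\sqrt\kappa$ in \eqref{eq:two} cannot be reduced in order.

For the minimax risk, take $n=M$, $\bs K_m=\bs e_m\bs e_m^\top$ and $\epsilon=M^{-1/2}$. Then $\F_1$ is the $\ell_1$ ball, whose minimax risk is of order $\epsilon\sqrt{\log M}$ as $M\to\infty$ \cite{dj}. Here $\hat\Lambda_j\le1/j$, so $\hat\rho(\epsilon)\le\epsilon$. The factor $\sqrt{\log(eM)}$ in Theorem~\ref{thm:fixed} is therefore necessary.

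Two questions are left open. First, for $1<q<2$ we determine the LRC in general, but the minimax risk only under \eqref{eq:regular}. Second, the last example shows that the formula $\hat\rho$ can be off by $\sqrt{\log M}$. It does not exclude an efficient estimator whose risk is within a constant of $\mathcal M(\F_1)$ on every instance.

\subsection{Comparisons to Related Works}

Since $r\hat\N(r)\le b^2$, Theorem~\ref{thm:elrc} contains the global bound of order $b\sqrt{\kappa/n}$ of \cite{cmr}. For uncorrelated kernels, Kloft and Blanchard \cite{kb} prove a bound of the form in Corollary~\ref{cor:kb}, with $(q^*)^2$ in place of $\kappa$ inside the minimum and $q^*$ in place of $\kappa$ in the last term. For $r\ge\kappa^2b^2/n$, the corollary removes their assumption at the cost of an absolute constant.

Theorem~\ref{thm:lrc} can also be much smaller than any bound based on the individual spectra, because it benefits from correlation. Consider change-point kernels
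\[
k_m(x,x')=1_{A_m}(x)1_{A_m}(x')\,k_0(x,x'),\qquad A_1\subset\cdots\subset A_M,
\]
where $k_0(x,x)\le1$ and the eigenvalues of $k_0$ are at most $j^{-\alpha}$ for some $\alpha>1$. Take $q=1$ and $b=1$. If at least $\sqrt n$ of the kernels have a leading eigenvalue of order one, Corollary~\ref{cor:kb} gives no rate better than $n^{-1/2}$.

To bound $\N$ directly, divide $[0,1]$ into $h_1$ equal intervals. Group the indices $m$ by the interval that contains $P(A_m)$, and choose one set from each group. Let $\Pi$ project onto the span of the products of their indicators with the first $h_2$ eigenfunctions of $k_0$. Replacing $A_m$ with its representative and truncating the feature map of $k_0$ shows that $\tr(\Pi^\perp K_m)\le1/h_1+\sum_{j>h_2}j^{-\alpha}$. The operator $K_\bt(K_\bt+\gamma I)^{-1}$ is dominated by both $I$ and $K_\bt/\gamma$. Hence
\[
\N(\gamma)\le h_1h_2+\frac1\gamma\Big(\frac1{h_1}+\frac{h_2^{1-\alpha}}{\alpha-1}\Big).
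\]
For $\gamma\le1$, the choices $h_2\asymp\gamma^{-1/(2\alpha-1)}$ and $h_1\asymp h_2^{\alpha-1}$ give $\N(\gamma)=O(\gamma^{-\alpha/(2\alpha-1)})$. The leading term in Corollary~\ref{cor:sq} is then
\[
O\big(\sqrt{\log(eM)}\;n^{-(2\alpha-1)/(3\alpha-1)}\big).
\]
The exponent exceeds $1/2$ for every $\alpha>1$, and the number of kernels enters only through its logarithm.

\appendix
\section*{Appendices}

\section{Proofs of the results in Section~\ref{sec:lrc}}\label{app:lrc}

\subsection*{Proof of Lemma~\ref{lem:dual}}

By the definition of $\kappa$, we have $2\le\kappa\le q^*$, and every $\bs a\in\mathbb R^M$ satisfies
\begin{equation}\label{eq:norms}
\|\bs a\|_{q^*}\le\|\bs a\|_\kappa\le M^{1/\kappa-1/q^*}\|\bs a\|_{q^*}\le\sqrt e\,\|\bs a\|_{q^*}.
\end{equation}
Let $\bs V_m$ be the $m$-th block of $\bs V$. By \eqref{eq:norms} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
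\E\|\bs V\|_{2,q^*}\le\Big(\sum_m\E\|\bs V_m\|^\kappa\Big)^{1/\kappa}\le\sqrt e\,\Big\|\big((\E\|\bs V_m\|^\kappa)^{1/\kappa}\big)_m\Big\|_{q^*},
\end{equation}
and the same holds with $\E_\sigma$. Put $Z_m:=\sum_i\|\psi_m(X_i)\|^2=n\hat v_m$. The Khintchine--Kahane inequality in a Hilbert space states that $\E_\sigma\|\sum_i\sigma_i\bs z_i\|^\kappa\le(\kappa\sum_i\|\bs z_i\|^2)^{\kappa/2}$. Thus
\[
\E_\sigma\|\bs V_m\|^\kappa\le(\kappa Z_m/n^2)^{\kappa/2},
\]
and the first claim follows.

For the second claim, let $u:=\kappa/2\ge1$. We may assume $\beta_m>0$. As $e^z\le1+2z$ on $[0,1]$, independence gives $\E\exp((Z_m-2nv_m)/\beta_m^2)\le1$. Since $\max(z,0)^u\le u^ue^z$ for all real $z$, it follows that $(\E Z_m^u)^{1/u}\le2nv_m+u\beta_m^2$. Therefore
\[
(\E\|\bs V_m\|^\kappa)^{1/\kappa}\le\sqrt{\frac{2\kappa v_m}n}+\frac{\kappa\beta_m}n .
\]
Insert this into \eqref{eq:jensen}, and use $\sqrt{2e}\le3$ and $\sqrt e\le2$. \qed

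\section{Proofs of the results in Section~\ref{sec:erm}}\label{app:erm}

A function $\Psi$ is sub-root if it is non-negative and non-decreasing and $\Psi(r)/\sqrt r$ is non-increasing. The following is the one-task case of the distribution-dependent excess risk bound of \cite{yousefi}; see also \cite[Theorem 3.3 and Corollary 5.3]{bbm}.

\begin{lemm}\label{lem:bbm}
Let Assumption~\ref{ass} hold and put $B=B'L^2$. Let $\Psi$ be a sub-root function with fixed point $r^*$ such that, for all $r>0$,
\[
BL\;\E\sup_{f\in\F_q,\,L^2P(f-f^*)^2\le r}\frac1n\sum_{i=1}^n\sigma_if(X_i)\le\Psi(r).
\]
Then $P(\ell_{\hat f}-\ell_{f^*})\le C\big(r^*/B+(Lb+B)x/n\big)$ with probability at least $1-e^{-x}$.
\end{lemm}

\subsection*{Proof of Theorem~\ref{thm:erm}}

The class $\F_q$ is convex and symmetric, so $(f-f^*)/2\in\F_q$. Subtracting $f^*$ does not change the expectation in Lemma~\ref{lem:bbm}, which is therefore at most $2\Rad(\F_q,r/(4L^2))$. Let $\eta$ be the sum of the last two terms in \eqref{eq:lrc}. We may take
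\[
\Psi(r)=B\sqrt{r\N(\gamma)/n}+2BL\eta .
\]
The fixed point satisfies $r^*\le r^*/2+B^2\N(\gamma)/(2n)+2BL\eta$. Hence $r^*/B\le B\N(\gamma)/n+4L\eta$, as required. \qed

\subsection*{Proof of Corollary~\ref{cor:sq}}

The class is convex and compact in $L_2(P)$, so Assumption~\ref{ass} holds with $B'=1$ and $L=6b$. Apply Theorem~\ref{thm:erm} with $\gamma=r_n$. Its first two terms are at most $C\sqrt\kappa\,r_n$. For the third, use $2\kappa\sqrt{\N(r_n)}\le\sqrt\kappa\,\N(r_n)+\kappa^{3/2}$.

For the last claim, put $\epsilon=b/\sqrt n$, $\rho=\rho(\epsilon)$ and $h=\lfloor\rho/\epsilon^2\rfloor+1$. Since $h\epsilon^2>\rho$, definition \eqref{eq:rho} forces $\Lambda_h\le\rho$. For $r:=(1+D)h\epsilon^2\ge\rho$, condition \eqref{eq:regular} gives
\[
\N(r)\le h+\frac1r\sum_{j>h}\Lambda_j\le(1+D)h=r/\epsilon^2 .
\]
As $\N$ is non-increasing, $r_n\le r\le(1+D)(\rho+\epsilon^2)$. \qed

\subsection*{Proof of Lemma~\ref{lem:lower}}

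We may assume $\rho(\epsilon)>0$. Choose $j$ attaining the maximum in \eqref{eq:rho}, and $\bt$ with $\lambda_j(K_\bt)=\Lambda_j$. Let $\bs v_1,\ldots,\bs v_j$ be leading orthonormal eigenvectors of $J_\bt$. The functions $u_i:=\langle\bs v_i,\phi_\bt(\cdot)\rangle/\sqrt{\lambda_i(K_\bt)}$ are orthonormal in $L_2(P)$. Put
\[
a^2:=\tfrac14\min\{\Lambda_j/j,\epsilon^2\},\qquad f_{\bs\omega}:=a\sum_{i\le j}\omega_iu_i,\qquad\bs\omega\in\{-1,1\}^j .
\]
Each $f_{\bs\omega}$ lies in $\Bc_\bt$, because $ja^2/\Lambda_j\le1$.

In both models, the Kullback--Leibler divergence between the laws of the sample under $f,f'\in\Bc_\bt$ is at most $P(f-f')^2/(2\epsilon^2)$. This is an identity for Gaussian noise. For binary responses it holds because the $\chi^2$ divergence at an input $x$ is $(f(x)-f'(x))^2/(4b^2-f'(x)^2)$.

If two sign vectors differ in one coordinate, the divergence is thus at most $1/2$. By Pinsker's inequality, so is the total variation distance. For uniformly random $\bs\omega$, the sign of $\langle\tilde f,u_i\rangle$ therefore differs from $\omega_i$ with probability at least $1/4$. By Bessel's inequality, the average risk is at least $ja^2/4=\rho(\epsilon)/16$. For a fixed design, replace $P$ with $P_n$ throughout. \qed

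\section{Proofs of the results in Section~\ref{sec:minimax}}\label{app:minimax}

\subsection*{Proof of Theorem~\ref{thm:fixed}}

The first inequality is Lemma~\ref{lem:lower}, and the next two are immediate. We prove the last one. Write $\hat\rho=\hat\rho(\epsilon)$ and note that $\hat\Lambda_1=\max_m\lambda_1(\bs K_m)$. If $\hat\Lambda_1\le\epsilon^2$, the estimator is zero and its risk is at most $\hat\Lambda_1=\hat\rho$. Assume from now on that $\hat\Lambda_1>\epsilon^2$, and let $h$ and $r=h\epsilon^2$ be the values at which the search returns $\bs\Pi$.

\textbf{Step 1. Comparing $r$ with $\hat\rho$.} If $h=1$, then $r=\epsilon^2\le\hat\rho$. If $h\ge2$, the preceding run ended with outcome (a), so $\hat\Lambda_{h/2}\ge r/4$. Taking $j=h/2$ in \eqref{eq:rho} gives $\hat\rho\ge r/4$. In both cases $r\le4\hat\rho$.

\textbf{Step 2. Controlling the head and the discarded band.} The rank of $\bs Q$ is at most $h+Mh_0\le2h$. Since $\mathcal U$ is orthogonal to the range of $\bs Q$,
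\begin{equation}\label{eq:risk1}
\E\|\check{\bs f}-\bs f\|^2=\epsilon^2\E\|\bs Q\bs g\|^2+\E\|\check{\bs u}-\bs Q^\perp\bs f\|^2\le2r+\E\|\check{\bs u}-\bs Q^\perp\bs f\|^2 .
\end{equation}
Write $\bs f=\sum_m\bs K_m^{1/2}\bs w_m$ with $\sum_m\|\bs w_m\|\le1$, and put $\bs u:=\bs Q^\perp\sum_m\bs B_m^{\rm mid}\bs w_m\in\mathcal U$. The projection $\bs Q^\perp$ annihilates $\bs\Pi$ and every $\bs B_m^{\rm top}$. Hence
\[
\bs Q^\perp\bs f-\bs u=\bs Q^\perp\sum_m\bs B_m^{\rm low}\bs w_m .
\]
By \eqref{eq:weak} with $j=h$, every $\bs B_m^{\rm low}$ has operator norm at most $e\sqrt r$. Thus $\|\bs Q^\perp\bs f-\bs u\|^2\le e^2r$.

\textbf{Step 3. Controlling the middle band.} Expanding $\|\bs Q^\perp\bs y-\check{\bs u}\|^2\le\|\bs Q^\perp\bs y-\bs u\|^2$ gives
\[
\|\check{\bs u}-\bs Q^\perp\bs f\|^2\le\|\bs u-\bs Q^\perp\bs f\|^2+2\epsilon\langle\bs g,\check{\bs u}-\bs u\rangle .
\]
Neither $\mathcal U$ nor $\bs u$ depends on $\bs g$. Taking expectations and passing to the dual norm, we obtain
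\begin{equation}\label{eq:risk2}
\E\|\check{\bs u}-\bs Q^\perp\bs f\|^2\le e^2r+2\epsilon\,\E\max_m\big\|(\bs Q^\perp\bs B_m^{\rm mid})^\top\bs g\big\| .
\end{equation}
By \eqref{eq:weak} and $h/(h_0+1)<M$,
\[
\|\bs B_m^{\rm mid}\|^2\le e^2rh,\qquad
\|\bs B_m^{\rm mid}\|_{\rm HS}^2\le e^2rh\sum_{h_0<j\le h}\frac1j\le e^2rh\log(eM).
\]
Each norm in the maximum in \eqref{eq:risk2} therefore has mean at most $e\sqrt{rh\log(eM)}$ and is an $e\sqrt{rh}$-Lipschitz function of $\bs g$. Gaussian concentration and the maximal inequality for sub-Gaussian variables bound the expected maximum by
\[
e\sqrt{rh}\,\big(\sqrt{\log(eM)}+\sqrt{2\log M}\big).
\]
Since $\epsilon\sqrt{rh}=r$, inequalities \eqref{eq:risk1} and \eqref{eq:risk2} give
\[
\E\|\check{\bs f}-\bs f\|^2\le\big(2+e^2+2e(1+\sqrt2)\big)\,r\sqrt{\log(eM)}\le23\,r\sqrt{\log(eM)} .
\]
Step 1 completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:random}}

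We use two published inequalities. For a class $\mathcal G$, write $\Rad(\mathcal G):=\E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(X_i)$.

\begin{lemm}[Talagrand-type inequality; \cite{yousefi}, Theorem 1 with one task]\label{lem:tal}
If $|g|\le\beta$ and $Pg^2\le v$ for all $g\in\mathcal G$, then with probability at least $1-2e^{-x}$,
\[
\sup_{g\in\mathcal G}|P_ng-Pg|\le4\Rad(\mathcal G)+\sqrt{8xv/n}+12\beta x/n .
\]
\end{lemm}

\begin{lemm}[\cite{sst}, Lemma 2.2 for the squared loss]\label{lem:sst}
Let $\F$ be a bounded class such that $\E_\sigma\sup_{f\in\F}|\frac1n\sum_i\sigma_if(x_i)|\le R_n$ for all $x_1,\ldots,x_n$. Then, for every sample and every $r>0$,
\[
\E_\sigma\sup_{f\in\F,\,P_nf^2\le r}\frac1n\sum_{i=1}^n\sigma_if(x_i)^2\le C\sqrt r\,\log^{3/2}(en)\,R_n .
\]
\end{lemm}

The lower bound of the theorem is Lemma~\ref{lem:lower}. We prove the upper bound in three steps. Here $\kappa=2\log(eM)$.

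\textbf{Step 1. Comparing the two norms.} Put $\delta:=C_0b^2\kappa\log^3(en)/n$, where $C_0$ is a large absolute constant, and let $\mathcal G:=\{g^2:g\in\F_1,\ Pg^2\le\delta\}$. By Lemma~\ref{lem:dual} with $\psi_m=\phi_m$, Lemma~\ref{lem:sst} applies to $\F_1$ with $R_n=b\sqrt{e\kappa/n}$. Symmetrization gives $\E\sup_{g^2\in\mathcal G}P_ng^2\le\delta+2\Rad(\mathcal G)$. By Lemma~\ref{lem:sst} and Jensen's inequality,
\[
\Rad(\mathcal G)\le\eta\sqrt{\delta+2\Rad(\mathcal G)},\qquad\eta^2:=C\delta/C_0 .
\]
Thus $\Rad(\mathcal G)\le\eta\sqrt\delta+2\eta^2$. Apply Lemma~\ref{lem:tal} with $\beta=b^2$, $v=b^2\delta$ and $x=\log(en)$. If $C_0$ is large enough, there is an event $\mathcal E$ of probability at least $1-1/n$, depending only on the inputs, on which $|P_ng^2-Pg^2|\le\delta/2$ for all $g^2\in\mathcal G$. A function $g\in\F_1$ with $Pg^2>\delta$ can be scaled down within $\F_1$ until $Pg^2=\delta$. Therefore, on $\mathcal E$,
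\begin{equation}\label{eq:iso}
|P_ng^2-Pg^2|\le\tfrac12\max\{\delta,Pg^2\}\qquad\text{for all }g\in\F_1 .
\end{equation}

\textbf{Step 2. Comparing the spectra.} Since $\Bc_\bt\subset\F_1$, inequality \eqref{eq:iso} gives $\hat J_\bt\preceq\frac32J_\bt+\frac\delta2I$ for all $\bt\in\Theta$ simultaneously. Hence, on $\mathcal E$, we have $\hat\Lambda_j\le\frac32\Lambda_j+\frac\delta2$ for every $j$, and $\hat\rho(\epsilon)\le\frac32\rho(\epsilon)+\frac\delta2$.

\textbf{Step 3. Bounding the risk.} Projection onto a closed convex set containing $\bs f$ does not increase the distance to $\bs f$. Thus $P_n(\bar f-f)^2\le\|\check{\bs f}-\bs f\|^2$. Applying \eqref{eq:iso} to $(\bar f-f)/2\in\F_1$ gives, on $\mathcal E$,
\[
P(\bar f-f)^2\le4\delta+2\|\check{\bs f}-\bs f\|^2 .
\]
Outside $\mathcal E$ the loss is at most $4b^2$. We apply Theorem~\ref{thm:fixed} conditionally on the inputs and use Step 2 to obtain
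\[
\E\,P(\bar f-f)^2\le4\delta+92\sqrt{\log(eM)}\,\big(3\rho(\epsilon)+\delta\big)+\frac{4b^2}n .
\]
This is the stated bound. \qed

\end{document}
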